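# Price Impact and the Failure of Unraveling in Investors' Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor may hold one piece of verifiable evidence that changes a firm's expected value by a bounded, nonzero amount. She trades anonymously in a continuous-time Kyle market, decides whether to publish after trading has begun, and closes her position at the post-report price. Without price impact she always publishes (Gao and Lu 2024). I show that price impact overturns this result. In every equilibrium, the probability of withholding and the final pricing error exceed a positive constant that does not depend on the volume of noise trading. This holds for all path-dependent pricing rules and off-path beliefs, even when the investor is known to be informed. For finitely many values and a sufficiently early decision date, I construct an equilibrium explicitly. When the decision follows all trading, a version with discrete auctions and finitely many values has equilibria, and they all conceal information if auctions are frequent and the investor is sufficiently likely to be informed.

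## 1 Introduction

Activist short sellers and other research-driven funds build a position, publish what they have found, and exit. Gao and Lu (2024) place such an investor in the model of Dye (1985). Since she can profit from a price move in either direction, silence is never attractive, and her initial evidence always comes out. Her trades, however, do not move the price. For this reason Gao and Lu treat their unraveling result as a benchmark, and they leave open how price impact changes the incentive to disclose. This paper takes up that question for a single piece of evidence in the market of Kyle (1985) and Back (1992).

One might expect the benchmark to survive. Disclosure alone reveals the evidence in Gao and Lu's model, and trading alone reveals it in Kyle's. I show that the two channels together do not.

To see why, consider a fund that can prove that a retailer has overstated its sales. While the fund is trading, unrelated selling drives the price far down. The fund may now do better by buying the cheap shares and shelving its report, because the price recovers when no report appears. Skepticism cannot easily deter this. A low price after silence rewards a silent short, a high price rewards a silent long, and the fund can hide which of the two it is.

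My first result makes this argument general. Suppose that values are bounded, that evidence always moves the expected value, and that some trading precedes the final decision to publish. Then every equilibrium, and every sufficiently accurate approximate equilibrium, leaves a fixed amount of the investor's information out of the price. The result holds even when it is common knowledge that she is informed, the case in which Grossman (1981) and Milgrom (1981) obtain full disclosure.

My second result constructs an equilibrium when there are finitely many values and the decision date is early enough. The investor publishes exactly when cumulative noise trading falls on one side of a cutoff. The effect can be large. An investor known to hold good or bad evidence with equal probability, who decides halfway through trading, stays silent about 30% of the time.

Two implications follow. In the constructed equilibrium with binary evidence, an investor who is more likely to be informed withholds more often. And if she is known to be informed, publishing the sign of her position makes full disclosure an equilibrium again.

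Finally, I study the two extreme decision dates. I do not prove existence in continuous time when the decision follows all trading. For that timing I use discrete auctions, where equilibria exist for finitely many values. Concealment persists there if auctions are frequent and the investor is sufficiently likely to be informed. When the decision precedes all trading, full disclosure is an equilibrium if the prior mean is also a median of the investor's valuation.

### 1.1 Related Literature

The closest paper is Gao and Lu (2024). I use the single-signal case of their model, without outside revelation of the value, and replace their position limit by price impact. Einhorn (2007) shows that exogenous uncertainty about a manager's objective prevents unraveling. Here the objective is known to be trading profit, and the uncertainty about its direction is created by trading. Benabou and Laroque (1992) and van Bommel (2003) study unverifiable messages by traders. In Pasquariello and Wang (2024), a speculator with price impact releases a signal that mixes fundamentals with her position. These three papers do not study the withholding of hard evidence.

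The idea that noise trading affects a large trader's later action goes back to Kyle and Vila (1991). Back, Collin-Dufresne, Fos, Li, and Ljungqvist (2018) develop it in continuous time for an activist. Chhaibi, Ekren, Noh, and Vy (2022) treat general exogenous terminal payoffs by optimal transport, assuming that a generally ill-posed backward equation can be solved. The verification argument in Section 3.2 comes from this line of work and from Back (1992). My terminal payoff has a kink and depends on the market's inference from silence, and I construct the trading strategy directly. Back, Crotty, and Li (2018) solve a Kyle model in which the trader may be uninformed but revelation is exogenous.

The paper proceeds from the model (Section 2) to the main results (Section 3), their implications (Section 4), and the extensions (Section 5). Section 6 concludes, and the proofs are in the appendix.

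## 2 Model

**Information Structure:** With probability $\alpha\in(0,1]$ the investor is *informed*. She then holds evidence that the firm's expected value is $v$, drawn from a distribution $F$ on $[\underline v,\bar v]$ with mean $\mu$. Evidence is always news: $F(\{\mu\})=0$. Otherwise she is *uninformed*, and I set $v=\mu$.

**Trading:** The investor's position is $X_t=\int_0^t\theta_s\,ds$, with $E\int_0^1|\theta_s|\,ds<\infty$. Noise traders hold $Z_t$, a Brownian motion with volatility $\sigma$. The market sees only the order flow $Y=X+Z$. The price $P_t\in[\underline v,\bar v]$ may be any progressively measurable function of the path of $Y$.

The investor sees $Y$, hence $Z$, and may randomize privately. Formally, a strategy is defined on a filtered probability space in which her type is known at date 0, $Z$ is a Brownian motion, and $\theta$ is progressively measurable.

**The investor's disclosure:** The informed investor either publishes $v$ or stays silent. The uninformed investor must stay silent. The closing price $P^*$ is $v$ after publication. After silence it is $N(Y)\in[\underline v,\bar v]$, which may depend on the whole path of $Y$.

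Events unfold in this order:

- At date 0, the investor learns her type and starts trading.
- At date $\tau\in[0,1]$, she privately and irrevocably decides whether to publish. Trading continues.
- At date 1, any report appears and she closes her position at $P^*$. Her profit is $\int_0^1(P^*-P_t)\theta_t\,dt$.

Closing at the post-report price follows Gao and Lu. It is the competitive outcome if noise traders unwind at the same time, since the net closing order $-Y_1$ is already known.

**Definition 1.** *An $\varepsilon$-equilibrium consists of pricing rules and strategies such that (i) $P_t=E[v\mid Y_s,\,s\le t]$ and $P^*=E[v\mid Y,\text{report}]$, and (ii) almost every type is within $\varepsilon\sigma$ of her highest attainable expected profit. An equilibrium is a $0$-equilibrium.*

No refinement is imposed. Dividing all orders by $\sigma$ changes neither prices nor reports, so I set $\sigma=1$.

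## 3 Equilibrium

### 3.1 Preliminary Analysis

Let $\Phi$ and $\phi$ be the standard normal distribution and density, and let $\xi,\eta$ be independent standard normals. For a distribution $G$ on $[\underline v,\bar v]$, define
$$h_G=G^{-1}\circ\Phi,\qquad \Gamma_G(y)=\int_0^y h_G,\qquad J_G(p)=\sup_y\,[py-\Gamma_G(y)].$$
Both $\Gamma_G$ and $J_G$ are convex, and
$$py\le\Gamma_G(y)+J_G(p)\ \text{ with equality at }p=h_G(y),\qquad J_G(p')-J_G(p)=\int_p^{p'}\Phi^{-1}(G(u))\,du.\tag{1}$$
The profit of an ordinary Kyle–Back insider with value distribution $F$ is
$$\kappa=E[\xi h_F(\xi)]=E\Gamma_F(\xi)+\int J_F\,dF.$$

The first lemma separates the order flow that the investor produces from the position that she ends up holding.

**Lemma 1.** *Let $W$ be a Brownian motion in a filtration $(\mathcal G_t)$, let $T\in(0,1]$, and let $\eta$ be independent of $\mathcal G_1$. Let $\gamma$ be bounded and progressively measurable, with $\Sigma_t=\int_0^t(1-\gamma_s^2)\,ds\ge ct$ on $[0,T]$ for some constant $c>0$. Then there is a Brownian motion $Z$ in a larger filtration such that $W-Z$ is absolutely continuous, has integrable variation, is constant after $T$, and*
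$$Z_T=-\int_0^T\gamma_s\,dW_s+\sqrt{\Sigma_T}\,\eta .$$

Suppose that a strategy $X$ is designed for the noise $W$. Trading $X+W-Z$ against the noise $Z$ produces the same order flow. With $\gamma=0$, the true noise $Z_T$ is independent of that order flow, and I say that the strategy has been *disguised* on $[0,T]$. This case is the classical noncanonical representation of Brownian motion (see Jeulin and Yor 1990).

Let $\Pi$ be the investor's ex ante profit. Let $e=v-P^*$ be the final pricing error, and write $\|e\|=(Ee^2)^{1/2}$.

**Lemma 2.** *In any $\varepsilon$-equilibrium there is a Brownian motion $\hat Y$ in the market's filtration such that*
$$\Pi=E[v\hat Y_1]+E[Z_1e]\le\kappa+\|e\|.$$

**Lemma 3.** *If $\tau>0$, there is $\delta>0$, depending only on $F$ and $\tau$, such that against any pricing rules the informed investor can earn at least $\kappa+\delta$ on average over $v$.*

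The idea of Lemma 3 is to stop slightly short of revealing $v$ through trade. Leaving residual uncertainty of size $r$ costs order $r^2$. With a disguised position, however, the choice between the prices $v$ and $N$ is an option worth order $r$, however the market sets $N$.

### 3.2 Main Results

**Proposition 1.** *Let $\tau>0$ and $\alpha\in(0,1]$. There is $c>0$, depending only on $\alpha$, $F$ and $\tau$, such that every $\varepsilon$-equilibrium with $\varepsilon\le c$ satisfies*
$$E(v-P^*)^2\ge c\qquad\text{and}\qquad\Pr(\text{informed and silent})\ge c.$$

For $\alpha=1$, Lemmas 2 and 3 give $\|e\|\ge\delta-\varepsilon$ at once. The investor can guarantee more than any fully revealing market can pay her.

For $\alpha<1$ this comparison is not enough, because the uninformed type provides extra camouflage. The proof shows that an almost revealing market would have to tell the informed and uninformed types apart almost immediately. Otherwise the informed type would switch to imitating the uninformed type after a large noise shock. Immediate separation removes the extra camouflage, and Lemma 3 again gives a contradiction.

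I next construct an equilibrium. Let $G$ be a conjectured distribution of the closing price, let $N$ be a constant, and set
$$P_t=\int h_G\big(Y_t+\sqrt{1-t}\,u\big)\phi(u)\,du.\tag{2}$$
Itô's formula gives $\int_0^1P\,dY=\Gamma_G(Y_1)-E\Gamma_G(\xi)$. The investor knows $P^*$ at date $\tau$, so the expected profit from any strategy is
$$E\Gamma_G(\xi)+E[P^*Y_1-\Gamma_G(Y_1)-P^*Z_\tau]\le E\Gamma_G(\xi)+E[J_G(P^*)-P^*Z_\tau].\tag{3}$$
A strategy is therefore optimal if it selects $P^*\in\{v,N\}$ to maximize $J_G(P^*)-P^*Z_\tau$ and ends with $h_G(Y_1)=P^*$.

Suppose that $F$ has finite support $v_1<\dots<v_K$, and let $p_i=\alpha F(\{v_i\})$. If type $i$ publishes with probability $w_i$, then $G$ puts mass $p_iw_i$ at $v_i$ and the remaining mass at $N$. For $v_i\ne N$, optimality requires
$$w_i=\Phi\!\left(\frac{\operatorname{sgn}(v_i-N)\,z_i}{\sqrt\tau}\right),\qquad z_i=\frac{J_G(v_i)-J_G(N)}{v_i-N}.\tag{4}$$
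Bayes' rule requires
$$(1-\alpha)(\mu-N)+\sum_ip_i(1-w_i)(v_i-N)=0.\tag{5}$$

**Proposition 2.** *Let $F$ have finite support. There is $\tau_0>0$, depending only on $\alpha$ and $F$, such that for every $\tau\in(0,\tau_0]$ there is an equilibrium with the following properties.*

1. *Prices follow (2), silence is priced at a constant $N$, and $(w,N)$ solves (4)–(5).*
2. *A type with $v_i>N$ publishes if and only if $Z_\tau<z_i$. A type with $v_i<N$ publishes if and only if $Z_\tau>z_i$.*
3. *The order flow is a Brownian motion in the market's filtration.*

*If $K=2$, the solution of (4)–(5) is unique, and such an equilibrium exists whenever*
$$0<\tau<\Big(1+\frac\pi4\log\frac1{s_*}\Big)^{-1},\tag{6}$$
*where $s_*$ is the smaller of the two informed types' shares of the silent pool.*

For $v_i>N$, the cutoff $z_i$ lies between the order flows that lead to the price $N$ and those that lead to $v_i$. Since $X_1=Y_1-Z_1$, this type publishes when she expects to finish long and withholds when she expects to finish short.

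The difficulty is to make silence uninformative beyond $N$. The investor with good news publishes after noise traders have *sold*, yet the order flow that precedes a good report must look like *buying*. Lemma 1 reconciles these requirements, so that the silent pool has the same composition after every path that ends in silence.

## 4 Empirical Implications

With binary evidence, (4) reduces to one equation for each type:
$$\sqrt\tau\,\Phi^{-1}(w_i)=\Phi^{-1}(1-p_iw_i).\tag{7}$$

**Corollary 1.** *Let $K=2$ and let (6) hold. In the equilibrium of Proposition 2, the withholding probability $1-w_i$ lies in $(0,\frac12)$, increases with $\alpha$ and $\tau$, and does not depend on $\sigma$. The more common kind of evidence is withheld more often.*

The effect of $\alpha$ is opposite to that in Jung and Kwon (1988). When the market expects a given kind of evidence, the order flow that leads to its price is less extreme. The investor who plans to publish then accumulates a smaller position, which noise more easily reverses.

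If $\alpha=1$ and the two values are equally likely, then $s_*=\frac12$ and (6) holds for $0<\tau\le0.64$. The investor withholds roughly 10%, 20% and 30% of the time at $\tau=0.01$, $0.1$ and $0.5$.

**Corollary 2.** *Let $\alpha=1$ and $\tau>0$. If the sign of $X_1$ is made public before the closing price is set, there is an equilibrium with full disclosure. The investor's profit in it is lower by at least $\sigma\delta$ than in any equilibrium without this requirement.*

In Gao and Lu's model, revealing the position has no effect. With price impact it can determine whether the evidence comes out.

## 5 Extensions

**Deciding after all trading.** Consider $n$ auctions. In auction $k$ the investor submits $x_k\in[-\bar x,\bar x]$, where $\bar x>0$ is fixed. Noise traders submit an independent $u_k\sim\mathcal N(0,1/n)$. The investor then sees $y_k=x_k+u_k$. The market sees $y_k$ rounded to the nearest point of $\{j/n^2:|j|\le n^3\}$ and executes the orders at its updated expectation $P_k$ of $v$. After the last auction the investor decides whether to publish, and she closes at $P^*$.

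**Proposition 3.** *Let $F$ have finite support, and let $\delta$ be the constant constructed in Lemma 3 for $\tau=1$. The auction market has an equilibrium for every $n$. Along any sequence of equilibria,*
$$\liminf_{n\to\infty}\|e\|\ge\alpha\delta-(1-\alpha)\kappa .$$
*The bound is positive when $\alpha>\kappa/(\kappa+\delta)$.*

**Deciding before any trading.** Return to continuous time. The condition $\tau>0$ in Proposition 1 cannot be dropped.

**Proposition 4.** *Let $\tau=0$.*

1. *If $\alpha\max\{F(\mu),1-F(\mu)\}\le\frac12$, there is an equilibrium with full disclosure.*
2. *Suppose that $\alpha<1$, that $F$ is continuous and strictly increasing, and that $\alpha F(\mu)>\frac12$. Then full disclosure is not an equilibrium under the corresponding rule (2) with $N=\mu$. There is an equilibrium in which exactly the values in $(a,N)$ are withheld, where $a<N<\mu$ solve*
$$\alpha F(a)=\tfrac12,\qquad(1-\alpha)(\mu-N)=\alpha\int_a^N(N-v)\,dF(v).$$
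*The case $\alpha(1-F(\mu))>\frac12$ is symmetric.*

Without price impact, the investor's least profitable closing price is the prior mean. By (1), under rule (2) it is the median of $G$. Skewness can therefore produce withholding even when the report is fixed in advance.

## 6 Conclusions

The freedom to trade in either direction makes an investor disclose when her trades have no price impact. In an anonymous market with price impact, the same freedom lets her hide which way she wants the price to move. If she can still shelve her report after trading has begun, no market beliefs support full disclosure.

The analysis has three limitations. First, Proposition 1 applies to every $\tau>0$, but for such $\tau$ I establish existence in continuous time only under the conditions of Proposition 2. I do not claim uniqueness. Second, the bound for discrete auctions requires $\alpha$ to be close to one. Third, the investor has one signal, no outside source reveals it, and her exit does not move the price. Relaxing these assumptions would connect the present results to Gao and Lu's analysis of misleading partial reports.

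## Appendix

After an affine change of units, $\mu=0$ and all values and prices lie in $[-1,1]$. Since $\int P\,dZ$ is a martingale, the expected profit from any strategy is
$$E[\Psi-Z_1P^*],\qquad\text{where }\Psi=Y_1P^*-\int_0^1P\,dY.\tag{8}$$

### Proof of Lemma 1

Let $\beta=(1+\gamma)/\Sigma$ and $g(t,u)=\exp(-\int_t^u\beta_s\,ds)$. For $0<t\le T$, define
$$D_t=g(t,T)\sqrt{\Sigma_T}\,\eta-\int_t^Tg(t,u)(1+\gamma_u)\,dW_u,\qquad Z_t=D_t-\int_0^t\gamma\,dW.$$
Then $dD=\beta D\,dt+(1+\gamma)\,dW$, so $dZ=dW+\beta D\,dt$. For $t<t'\le T$,
$$D_t=g(t,t')D_{t'}-\int_t^{t'}g(t,u)(1+\gamma_u)\,dW_u .$$
Hence $\mathcal H_t=\mathcal G_t\vee\sigma(D_t)$ is a filtration.

Fix real numbers $a,b$ and let $k_u=b+(a-b)g(t,u)$. Then
$$aD_t+b(Z_{t'}-Z_t)=k_{t'}D_{t'}-M,\qquad M=\int_t^{t'}[k(1+\gamma)-b]\,dW.$$
Differentiation gives $(k^2\Sigma)'=b^2-[k(1+\gamma)-b]^2$. Therefore
$$k_{t'}^2\Sigma_{t'}+\langle M\rangle=a^2\Sigma_t+b^2(t'-t).$$

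Suppose that $D_{t'}\sim\mathcal N(0,\Sigma_{t'})$ given $\mathcal G_{t'}$. Since $E[\exp(-iM+\frac12\langle M\rangle)\mid\mathcal G_t]=1$,
$$E\big[\exp\big(iaD_t+ib(Z_{t'}-Z_t)\big)\mid\mathcal G_t\big]=\exp\big(-\tfrac12a^2\Sigma_t-\tfrac12b^2(t'-t)\big).$$
The supposition holds at $t'=T$. Taking $b=0$ then shows that it holds at every date. Thus $Z_{t'}-Z_t$ is $\mathcal N(0,t'-t)$ and independent of $\mathcal H_t$.

Finally, $E|\beta_tD_t|\le C/\sqrt t$ is integrable, and $D_t\to0$ in $L^2$ as $t\to0$. So $Z$ extends continuously with $Z_0=0$. After $T$, set $dZ=dW$ and $\mathcal H_t=\mathcal G_t\vee\sigma(\eta)$. ∎

### Proof of Lemma 2

Let $\hat\theta_t=E[\theta_t\mid Y_s,\,s\le t]$. The process $\hat Y=Y-\int\hat\theta\,dt$ is a continuous martingale in the market's filtration with quadratic variation $t$, so it is a Brownian motion.

Rational pricing gives $E[Y_1P^*]=E[Y_1v]$ and $E\int P\theta\,dt=E\int v\hat\theta\,dt$. Since $Z_1$ is independent of $v$, we have $-E[Z_1P^*]=E[Z_1e]$. These three facts give the identity.

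By (1) and Jensen's inequality, $E[v\hat Y_1]\le E\Gamma_F(\xi)+EJ_F(v)\le\kappa$. The Cauchy–Schwarz inequality bounds the other term. ∎

### Proof of Lemma 3

Write $f=h_F$. Fix a small $r>0$ and let $\rho=\sqrt{1-r^2}$. The investor privately draws $\xi$ conditional on $f(\xi)=v$. She steers $Y$ along an independent Brownian bridge to $Y_1=\rho\xi+r\eta$. The drift of the bridge is integrable. She disguises this strategy on $[0,\tau]$ and, if $\tau<1$, again on $[\tau,1]$.

Averaged over $v$, the order flow $Y$ is a Brownian motion, so her expected outlay $E\int P\,dY$ is zero. Given $Y$, we have $\xi\sim\mathcal N(\rho Y_1,r^2)$. Moreover, $(Y,\xi)$, $Z_\tau$ and $Z_1-Z_\tau$ are independent.

Let $\bar N=E[N(Y)\mid Y_1]$. She stays silent if $(Y_1-Z_\tau)(\bar N-v)>0$, an event that she knows at date $\tau$. Her expected profit is
$$E[Y_1v]+E\big[\big((Y_1-Z_\tau)(\bar N-v)\big)^+\big]\ge\rho\kappa+E\big[\psi(|Y_1|)\,|\bar N-v|\big],$$
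where $\psi(y)=E(Z_\tau-y)^+>0$. Write $\xi=\rho Y_1+r\eta'$, with $\eta'$ standard normal and independent of $Y$. Pairing $\eta'$ with $-\eta'$ shows that the profit is at least
$$\rho\kappa+\tfrac12E\big[\psi(|Y_1|)\big(f(\rho Y_1+r|\eta'|)-f(\rho Y_1-r|\eta'|)\big)\big].\tag{9}$$
This expression does not involve the pricing rules.

Choose $M$ with $f(M)>f(-M)$. Restrict the expectation to $|\eta'|\ge1$ and $|\rho Y_1|\le M+1$. For $\rho\ge\frac12$, the second term of (9) is at least a positive constant, independent of $r$, times
$$\int_{-M-1}^{M+1}[f(u+r)-f(u-r)]\,du\ge2r\,[f(M)-f(-M)].$$
Since $1-\rho\le r^2$, expression (9) exceeds $\kappa$ for small $r$. Fix such an $r$ and call the excess $\delta$. ∎

### Proof of Proposition 1

After silence the market could use the estimate $0$. Hence $Ee^2\le\Pr(\text{informed and silent})$, and it suffices to bound $\|e\|$.

Suppose, to the contrary, that there is a sequence of $\varepsilon$-equilibria with $\varepsilon\to0$ and $\|e\|\to0$. We may assume $\varepsilon\le1$. Fix $t$ with $0<t<\min\{\tau,(\alpha\delta)^2\}$.

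**Step 1: A uniform bound on $E|\Psi|$.**

Fix a type, with profit $\Pi_{\rm type}$, and an event $A$ that has positive probability under her strategy. I use Girsanov's theorem in its finite-entropy form (see Léonard 2012). Under a measure of finite relative entropy, a Brownian motion is the sum of a new Brownian motion and an absolutely continuous drift whose rate is square integrable.

Thus $Z=Z'+\int\beta\,ds$ under $\Pr(\cdot\mid A)$. Trading at rate $\theta+\beta$ against the noise $Z'$ is a feasible strategy with the same $Y$ and the same report. By (8), it earns at least $E[\Psi\mid A]-1$. Since $A$ is arbitrary,
$$\Psi\le\Pi_{\rm type}+\varepsilon+1\quad\text{almost surely}.$$

Not trading earns zero, so $\Pi_{\rm type}+\varepsilon\ge0$. Lemma 2 gives $\Pi\le2$. Hence $E\Psi^+\le4$. Also $E\Psi\ge\Pi-1\ge-2$. It follows that $E|\Psi|\le10$.

**Step 2: The market learns by date $t$ whether the investor is informed.**

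Let $y$ denote the history of $Y$ up to $t$, and let $q(y)=\Pr(\text{uninformed}\mid y)$. I claim that $\omega=E\min\{q,1-q\}\to0$.

Define
$$R=(Y_t+X_1-X_t)P^*-\int_t^1P\theta\,ds-\int_0^tP\,dY=\Psi-(Z_1-Z_t)P^*+\int_t^1P\,dZ.$$
Any strategy earns $E[R-Z_tP^*]$, and $E|R|\le12$ by Step 1. Let $a(y,v)$ and $b(y,v)$ be the conditional means of $R$ and $P^*$ given $y$ and the informed type $v$. Let $a_0(y)$ and $b_0(y)$ be the corresponding means for the uninformed type.

Consider the following deviation by the informed investor. First, she disguises her strategy on $[0,t]$. This leaves $Y$, $R$ and $P^*$ unchanged and replaces $Z_t$ by an independent $\sqrt t\,\eta$. The ex ante cost is $E[Z_te\,\mathbf 1_{\rm informed}]\le\|e\|$.

Second, at date $t$, if $q(y)>0$, she may switch to the uninformed type's continuation strategy. To do so, she draws that type's private history from its conditional law given $y$, trades as that type would, and stays silent. Conditional on $(y,v,\eta)$, switching changes her expected profit by $a_0-a+\sqrt t\,\eta(b-b_0)$. She switches when this is positive. Therefore
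$$E\Big[\mathbf 1_{\{\text{informed},\ q>0\}}\big(a_0-a+\sqrt t\,\eta(b-b_0)\big)^+\Big]\le\varepsilon+\|e\|.\tag{10}$$

Let $\nu$ be the unnormalized law of $(y,v)$ on the informed event, weighted by $\min\{1,q/(1-q)\}$. Its mass is $\omega$. Its $y$-marginal is also dominated by the unnormalized law of $y$ on the uninformed event. Hence
$$\int(|a|+|a_0|)\,d\nu\le12,\qquad\int(|b-v|+|b_0|)\,d\nu\le\|e\|.$$

Suppose that $\omega\ge\omega_0>0$ along a subsequence. As $F$ has no atom at $0$, there is $d>0$ with $F(\{|v|<2d\})\le\omega_0/4$. By Markov's inequality, each of the sets $\{|a_0-a|>48/\omega_0\}$ and $\{|b-v|+|b_0|>d\}$ eventually has $\nu$-mass at most $\omega_0/4$.

So on a set of mass at least $\omega_0/4$, we have both $|a_0-a|\le48/\omega_0$ and $|b-b_0|\ge d$. The left side of (10) is then at least
$$\frac{\omega_0}4\,E\big(d\sqrt t\,\eta-48/\omega_0\big)^+>0,$$
while its right side tends to zero. This proves the claim.

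**Step 3: Early separation leaves too little profit.**

Let $I$ be the informed event and let $A=\{q<\frac12\}$. Their symmetric difference has probability $\omega$, which tends to zero. The increment $\Delta=\hat Y_1-\hat Y_t\sim\mathcal N(0,1-t)$ is independent of $A$. Since $v=0$ off $I$ and $|\Gamma_F(\Delta)|\le|\Delta|$, inequality (1) gives
$$E[v\Delta]\le E[\mathbf 1_I\Gamma_F(\Delta)]+\alpha\!\int\! J_F\,dF=\alpha E\Gamma_F(\Delta)+\alpha\!\int\! J_F\,dF+o(1)\le\alpha\kappa+o(1).$$
Also $E[v\hat Y_t]\le\sqrt t$. By Lemma 2, $\Pi\le\alpha\kappa+\sqrt t+o(1)$.

On the other hand, Lemma 3 and the uninformed type's option not to trade give $\Pi\ge\alpha(\kappa+\delta)-\varepsilon$. This contradicts $\sqrt t<\alpha\delta$. ∎

### Proof of Proposition 2

**Step 1: Solving (4)–(5), with bounds independent of $\tau$.**

Let $d=\min\{v_2-v_1,\,v_K-v_{K-1}\}/(v_K-v_1)$. Choose $\underline w\in(0,\frac12)$ such that
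$$d\,\Phi^{-1}(1-\underline w)>\max\{|\Phi^{-1}(p_1)|,|\Phi^{-1}(p_K)|\}.$$
Consider pairs $(w,N)\in[0,1]^K\times[v_1,v_K]$ with $w_1,w_K\ge\underline w$. For these, $p_1\underline w\le G\le1-p_K\underline w$ on $[v_1,v_K)$. By (1), $z_i$ is bounded and continuous wherever $N\ne v_i$.

Map $w_i$ to the value prescribed by (4), raised to $\underline w$ if necessary for $i=1,K$. Allow any admissible value of $w_i$ when $v_i=N$. Map $N$ to the set of solutions of (5) in $[v_1,v_K]$. Kakutani's theorem gives a fixed point.

At the fixed point, $w_i<1$ whenever $v_i\ne N$, so (5) forces $v_1<N<v_K$. Suppose that $w_K=\underline w$. On $[N,v_K)$ we have $G\ge p_1$, and $G\ge1-\underline w$ on at least a fraction $d$ of this interval. Then $z_K>0$, so $w_K>\frac12$, a contradiction. The same argument applies to $w_1$. Thus (4)–(5) hold.

Let $I_i$ and $I_N$ be the intervals on which $h_G$ equals $v_i$ and $N$. The interval $I_N$ is bounded. All finite endpoints of these intervals lie within
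$$D=\Phi^{-1}(1-p_K\underline w)-\Phi^{-1}(p_1\underline w)$$
of each other.

**Step 2: The required law of the order flow.**

For $v_i\ne N$, I seek a strategy that uses the cutoff $z_i$ and gives $Y$ the following densities with respect to Wiener measure:
$$A\,\mathbf 1_{I_i}(Y_1)\ \text{ on publication},\qquad B\,\mathbf 1_{I_N}(Y_1)\ \text{ on silence}.\tag{11}$$
Here $A=1/p_i$ and $B=(1-w_i)/G(\{N\})\le A$. The uninformed type, and any type with $v_i=N$, stays silent and makes $Y$ a Brownian motion conditioned to end in $I_N$.

Such strategies form an equilibrium. They are optimal by (3). The densities, weighted by the probabilities of the types, add up to one, so $Y$ is a Brownian motion. All silent types generate the same law of $Y$, so (5) gives $E[v\mid Y,\text{silence}]=N$. Hence $E[v\mid Y]=h_G(Y_1)$, and (2) is rational.

By symmetry, it remains to construct the strategy for $v_i>N$. Let $s=\sqrt{1-t}$ and $q_j(t,y)=\Pr(y+s\xi\in I_j)$. Define
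$$m=\frac{Aq_i}{Aq_i+Bq_N},\qquad x=\Phi^{-1}(m).$$
Under (11), $m(t,Y_t)$ is the probability that type $i$ will publish, given the order flow so far. The change of variable from $m$ to $x$ is familiar from stochastic proofs of Gaussian inequalities (e.g., Eldan 2015).

**Step 3: The strategy, assuming $|x_y|\le L/s$ on $[0,\tau]$, where $L\ge1$ and $\tau L^2<1$.**

On $[0,\tau]$, let $Y$ have density $(Aq_i+Bq_N)(\tau,Y_\tau)$. Then
$$dY=\partial_y\log(Aq_i+Bq_N)\,dt+dW$$
for a Brownian motion $W$, and $m(t,Y_t)$ is a martingale. Itô's formula gives $dx=x_y\,dW+\frac12x\,x_y^2\,dt$. Set
$$S_t=\tau\exp\Big(-\int_0^tx_y^2\,du\Big),\qquad\gamma_t=\sqrt{S_t}\,x_y(t,Y_t).$$
Then $dS=-\gamma^2dt$ and $d(\sqrt S\,x)=\gamma\,dW$. Since $m(0,0)=w_i$, equation (4) gives $\sqrt{S_0}\,x(0,0)=z_i$.

The process $\gamma$ is bounded, and $S_t\ge\tau(1-t)^{L^2}\ge\tau-\tau L^2t$. Hence
$$\Sigma_t=\int_0^t(1-\gamma^2)\,du=S_t-\tau+t\ge(1-\tau L^2)\,t.$$
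Lemma 1 applies with $T=\tau$ and $\Sigma_\tau=S_\tau$. It yields a noise process $Z$ for which $Y-Z$ is a feasible position and
$$z_i-Z_\tau=\sqrt{S_\tau}\,\big(x(\tau,Y_\tau)-\eta\big).$$
Given the path of $Y$ up to $\tau$, the event $Z_\tau<z_i$ therefore has probability exactly $m(\tau,Y_\tau)$.

On this event the investor decides to publish and then trades at rate $\partial_y\log q_i$. Otherwise she decides to stay silent and trades at rate $\partial_y\log q_N$. These rates condition $Y$ to end in $I_i$ and $I_N$, respectively. They are square integrable because $q\log(1/q)$ is bounded. The resulting law is (11).

**Step 4: The bound on $x_y$.**

Let $\lambda(u)=\phi(u)/\Phi(-u)$. This function is convex and satisfies $\lambda(u)>u$ and $0<\lambda'<1$ (Sampford 1953). Let $\ell(u)=\log[\Phi(u)/\Phi(-u)]$. Then
$$\ell'(u)=\lambda(u)+\lambda(-u)\ge\sqrt{8/\pi},\qquad|\ell''|\le1.$$
Write $V=y+s\xi$. Differentiating $\ell(x)=\log(Aq_i/Bq_N)$ gives
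$$x_y=\frac{\Delta}{s^2\ell'(x)},\qquad\Delta=E[V\mid V\in I_i]-E[V\mid V\in I_N]>0.$$

If $I_i$ is bounded, then $\Delta\le D$. If $I_i=(c,\infty)$, put $u=(y-c)/s$. Since $B\le A$, we have $m\ge\Phi(u)$, so $x\ge u$. Thus
$$E[V\mid V>c]-c=s[u+\lambda(-u)]\le s[x+\lambda(-x)]\le s\,\ell'(x).$$
In both cases $\Delta\le D+s\ell'(x)$. So the bound holds with $L=1+D\sqrt{\pi/(8(1-\tau))}$. Since $D$ does not depend on $\tau$, we have $\tau L^2<1$ for all small $\tau$.

**Step 5: Binary evidence.**

Any solution of (4)–(5) has $v_1<N<v_2$, and (4) then becomes (7). The left side of (7) increases in $w_i$ and the right side decreases, so the solution is unique.

Now $I_N=(a,c)$ and $I_2=(c,\infty)$. Let $x_0=\Phi^{-1}(q_2/(q_2+q_N))$. Conditional on $V>a$, the variable $(V-y)/s$ has the law of $T(\xi)$, where $\Phi(-T(u))=\Pr(V>a)\,\Phi(-u)$. We have $T(u)>u$, and so $T'(u)=\lambda(u)/\lambda(T(u))\le1$. Therefore
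$$\Delta/s\le E[\xi\mid\xi>-x_0]-E[\xi\mid\xi<-x_0]=\ell'(x_0).$$

Next, $0\le\ell(x)-\ell(x_0)=\log(A/B)\le\log(1/s_*)$. Since $|(\ell'^2)'|\le2\ell'$, it follows that $\ell'(x_0)^2\le\ell'(x)^2+2\log(1/s_*)$. Thus the bound holds with $L^2=1+\frac\pi4\log(1/s_*)$, and (6) says that $\tau L^2<1$. ∎

### Proof of Corollaries 1 and 2

At $w_i=\frac12$, the left side of (7) is zero and the right side is positive. So $w_i>\frac12$. Raising $\tau$ then raises the left side, and raising $p_i$ lowers the right side. Both changes reduce $w_i$. This proves Corollary 1.

For Corollary 2, use (2) with $G=F$. Price silence at $\underline v$ if $X_1>0$ and at $\bar v$ otherwise. On every path, silence is then weakly worse than publication. Let the investor publish and steer $Y$ along a Brownian bridge to $\xi$, drawn conditional on $h_F(\xi)=v$. This attains the bound (3), makes prices rational, and earns $\kappa$. Lemma 3 gives the comparison. ∎

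### Proof of Proposition 3

**Step 1: Existence.**

There are finitely many types and public histories. A plan assigns an order to each nonterminal public history and a feasible report to each terminal one, so plans form a compact set. Given prices, the investor solves a dynamic program whose state is the public history and her position. Hence some plan is optimal among all strategies.

Expected profits and outcome probabilities are continuous in prices and mixed plans. Map prices to optimal mixed plans. Map mixed plans to the prices in $[\underline v,\bar v]$ that obey Bayes' rule at all events of positive probability. The correspondence has a closed graph and nonempty convex values. The Kakutani–Fan–Glicksberg theorem gives an equilibrium.

**Step 2: An upper bound on profit.**

Write
$$\Pi=\sum_kE[(P^*-P_k)y_k]-\sum_kE[(P^*-P_k)u_k].$$
The first sum vanishes if each $y_k$ is replaced by its rounded value, so it is $o(1)$.

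Let $\hat u_k$ be the market's expectation of $u_k$ after auction $k$, and let $U=\sum_k\hat u_k$. The remaining term equals $E[e\sum_ku_k]+E[vU]$. Each $u_k$ is independent of the earlier history. Applying Jensen's inequality backward from $k=n$ therefore gives $E\Gamma_F(U)\le E\Gamma_F(\xi)$. As in Lemma 2,
$$\Pi\le\kappa+\|e\|+o(1).$$

**Step 3: A lower bound on profit.**

Take $r$, $\rho$ and $\xi$ from the proof of Lemma 3. Fix $\zeta>0$, and let the informed investor privately draw $u_0\sim\mathcal N(0,\zeta)$. Put $Q_k=(\xi,\,u_0+\dots+u_k)$. Ignoring the order limit for now, let her submit
$$x_{k+1}=\frac1n\,\beta(k/n)\cdot(Q_k-\hat Q_k),\qquad\beta(t)=\Big(\frac{\rho}{1-\rho^2t},\,-\frac1{\zeta+t}\Big).$$
Here $\hat Q_k$ is the conditional mean of $Q_k$ given $y_1,\dots,y_k$ under this strategy, with $\xi$ standard normal. Let $C_k$ be the conditional covariance matrix, which is bounded.

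The $y_k$ are independent centered normals with variance $1/n+O(n^{-2})$. With $\iota=(0,1)^\top$ and $g_k=C_k\beta(k/n)+\iota$, Gaussian updating gives
$$C_{k+1}=C_k+\frac{\iota\iota^\top-g_kg_k^\top}{n}+O(n^{-2}),\qquad\hat Q_{k+1}=\hat Q_k+\big(g_k+O(1/n)\big)y_{k+1}.$$
The first recursion is an Euler scheme for a smooth differential equation whose solution is $\operatorname{diag}(1-\rho^2t,\ \zeta+t)$. Hence $g_k=(\rho,0)+O(1/n)$ and $C_n\to\operatorname{diag}(r^2,1+\zeta)$. With $Y=\sum_ky_k$, we also have $\hat Q_n-(\rho Y,0)\to0$ in $L^2$ and $\operatorname{Var}Y\to1$.

Since $E[x_k\mid y_1,\dots,y_k]=O(1/n)\,y_k$, her expected outlay is $O(n^{-1/2})$, uniformly over pricing rules. At the close she receives $\max\{Xv,XN\}$, where $X=Y-Q_n^{(2)}+u_0$. Dropping $u_0$ changes the expectation by at most $\sqrt\zeta$.

Given the order flows, the total variation distance between the law of $Q_n$ and $\mathcal N((\rho Y,0),\operatorname{diag}(r^2,1+\zeta))$ tends to zero in probability. Payoffs are bounded in $L^2$, and extra noise variance only raises $\psi$. The argument leading to (9) therefore gives a profit of at least $\kappa+\delta-\sqrt\zeta-o(1)$.

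If a prescribed order exceeds $\bar x$ in size, let her stop trading. This happens with probability $O(1/n)$, and $\sum_k|x_k|$ is bounded in $L^2$, so the cost is $o(1)$. The uninformed type earns at least zero, and $\zeta$ is arbitrary. Hence $\liminf\Pi\ge\alpha(\kappa+\delta)$, and Step 2 completes the proof. ∎

### Proof of Proposition 4

Take a disclosure rule and a silence price $N$ consistent with Bayes' rule, and let $G$ be the resulting law of $P^*$. Let each type draw $\xi$ conditional on $h_G(\xi)=P^*$ and steer $Y$ along a Brownian bridge to $\xi$. Then $Y$ is a Brownian motion and all silent types generate the same law of $Y$, so prices are rational. By (3) with $Z_0=0$, this is an equilibrium if and only if almost every informed type's report maximizes $J_G$.

Under full disclosure take $N=\mu$. By (1), $J_G$ is minimized at the medians of $G$. The condition in Part 1 says that $\mu$ is a median, which proves Part 1.

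If $\alpha F(\mu)>\frac12$, then $J_G$ is strictly increasing just below $\mu$. Types slightly below $\mu$ strictly prefer silence, so full disclosure fails.

The second equation in Part 2 has a unique root $N\in(a,\mu)$, because its left side falls to zero at $\mu$ and its right side rises from zero at $a$. This equation is Bayes' rule when the values in $(a,N)$ are withheld. The resulting $G$ equals $\frac12$ on $[a,N)$, so $J_G$ attains its minimum throughout $[a,N]$. The withholding types are therefore indifferent, and all other informed types weakly prefer to publish. ∎

## References

Back, K. (1992). Insider trading in continuous time. *Review of Financial Studies* 5.

Back, K., Collin-Dufresne, P., Fos, V., Li, T., and Ljungqvist, A. (2018). Activism, strategic trading, and liquidity. *Econometrica* 86.

Back, K., Crotty, K., and Li, T. (2018). Identifying information asymmetry in securities markets. *Review of Financial Studies* 31.

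Benabou, R. and Laroque, G. (1992). Using privileged information to manipulate markets. *Quarterly Journal of Economics* 107.

Chhaibi, R., Ekren, I., Noh, E., and Vy, L. (2022). A unified approach to informed trading via Monge-Kantorovich duality. arXiv:2210.17384.

Dye, R. (1985). Disclosure of nonproprietary information. *Journal of Accounting Research* 23.

Einhorn, E. (2007). Voluntary disclosure under uncertainty about the reporting objective. *Journal of Accounting and Economics* 43.

Eldan, R. (2015). A two-sided estimate for the Gaussian noise stability deficit. *Inventiones Mathematicae* 201.

Gao, P. and Lu, J. (2024). A theory of investors' disclosure. arXiv:2404.07630.

Grossman, S. (1981). The informational role of warranties and private disclosure about product quality. *Journal of Law and Economics* 24.

Jeulin, T. and Yor, M. (1990). Filtration des ponts browniens et équations différentielles stochastiques linéaires. *Séminaire de Probabilités* XXIV.

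Jung, W. and Kwon, Y. (1988). Disclosure when the market is unsure of information endowment of managers. *Journal of Accounting Research* 26.

Kyle, A. (1985). Continuous auctions and insider trading. *Econometrica* 53.

Kyle, A. and Vila, J.-L. (1991). Noise trading and takeovers. *RAND Journal of Economics* 22.

Léonard, C. (2012). Girsanov theory under a finite entropy condition. *Séminaire de Probabilités* XLIV.

Milgrom, P. (1981). Good news and bad news: Representation theorems and applications. *Bell Journal of Economics* 12.

Pasquariello, P. and Wang, Y. (2024). Speculation with information disclosure. *Journal of Financial and Quantitative Analysis* 59.

Sampford, M. (1953). Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics* 24.

van Bommel, J. (2003). Rumors. *Journal of Finance* 58.
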